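# Blockchain Miners with Retained Earnings: Monopoly and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Proof-of-Work miners who maximize the expected log-return of each block and keep their gains and losses on their balance sheets. There is no entry and no outside capital, and a fraction $\delta>0$ of equity is paid out per block. We prove that, for any costs, one miner almost surely wins all but finitely many blocks and the hash rate tends to zero.

For equal costs we determine how fast the market shrinks as $\delta\to0$. Start from any market whose size and total equity are polynomial in $1/\delta$. With high probability, at most $\delta^{-1/3}$ miners ever win again after $O(\delta^{-1}\log^2(1/\delta))$ blocks. For horizons $T$ from $\delta^{-1}(\log(1/\delta))^{\omega(1)}$ to $\exp(\delta^{-1/5})$, at most
$$(1+o(1))\,\bigl(\delta\log(\delta T)\bigr)^{-1/3}$$
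miners remain. A market that starts with about $\delta^{-1/3}$ suitably funded miners attains this bound, including its constant.

## 1 Introduction

### 1.1 Background

A Proof-of-Work blockchain is safe only while its hash rate stays divided among independent miners. Yamamoto, Laszka and Kojima [1] asked whether the incentives of mining keep it divided in the long term. They modeled miners as Kelly investors [2], who maximize the expected log-return on equity, and called them *growth-rate miners*. From a second-order approximation of the payoff, they concluded that no such miner wants more than half of the hash rate when costs are equal.

In their Nakamoto Game, each miner picks its equity afresh before every block, so a run of losses has no effect on later stages. We add the accounting identity that the next stage's equity is what this stage leaves behind. The long-term conclusion is then reversed, and the number of miners that a chain can support becomes a quantity that we can compute.

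### 1.2 Profit and Risk in Repeated Mining

A heuristic calculation shows what to expect. Suppose that $k$ miners with equal costs and large reserves compete for a reward of 1. Each spends about $(k-1)/k^2$ per block and wins with probability $1/k$. Its profit has mean $1/k^2$ and variance about $1/k$.

If a fraction $\delta$ of equity is paid out per block, the equity fluctuates around $1/(k^2\delta)$ with variance about $1/(2k\delta)$. A Gaussian estimate suggests that bad luck exhausts it once in $\delta^{-1}\exp(1/(k^3\delta))$ blocks. Setting this equal to $T$ gives $k\approx(\delta\log(\delta T))^{-1/3}$.

This is not a proof. Every share depends on all the equities, the number of miners changes, and a Kelly miner never goes bankrupt. A poor miner cuts its spending and may return when its rivals weaken.

### 1.3 Predicting the Number of Miners

We work with the exact logarithmic payoff and prove four results for growth-rate miners.

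- For any costs, the market ends in monopoly almost surely (Theorem 1).
- For equal costs and every initial market, we bound the time until fewer than $k$ miners remain (Theorem 2).
- For equal costs, that bound gives the cube-root law stated in the abstract, with a matching lower bound (Theorem 3).
- For equal costs, a fixed number $k$ of suitably funded miners coexist for $\exp((\gamma(1/k)+o(1))/\delta)$ blocks, where $\gamma$ is explicit (Theorem 4).

The upper bound uses a potential summed over all miners except the $k-1$ richest. Each miner in the sum has a share of at most $1/k$, which reduces the problem to a single balance sheet. The lower bound shows that miners do not fail in a cascade. Section 4.3 gives two weaker conclusions that hold for arbitrary strategies.

### 1.4 Related Works

#### 1.4.1 Equilibria Among Miners

Arnosti and Weinberg [3] explain concentration by unequal costs and economies of scale. With neither, all miners in their static model take equal shares. Kwon et al. [4] let miners reinvest a fixed fraction of profit. They bound the probability of reaching an even distribution of power when extra identities are free.

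The closest dynamic model is the mean field game of Li, Reppen and Sircar [5]. They prove that sufficiently poor miners stop mining, and they observe concentration of wealth numerically over a finite horizon. They also point out the different scaling of mean and variance used in Section 1.2. To our knowledge, neither the almost sure monopoly nor the cube-root law has been proved before.

#### 1.4.2 Ruin and Market Selection

Albrecher and Goffard [6] and Albrecher, Finger and Goffard [7] compute ruin probabilities for a miner or pool with a given share. In our game the shares are determined in equilibrium. Our potentials use a Lundberg exponent that depends on the reserve, an idea from risk theory [8].

In the asset market games of Amir, Evstigneev and Schenk-Hoppé [9] and Drokin and Zhitlukhin [10], payoffs are split proportionally, and a suitable strategy survives against all rivals. A block reward is indivisible, and this drives our results.

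## 2 Mining with Retained Earnings

### 2.1 Model

**Environment.** Blocks are numbered $t=0,1,\dots$. The block reward is the unit of money. The *net payout rate* is $\delta\in(0,1/2]$.

**Players.** There are $N\ge2$ Players. Player $i$ has a cost rate $c_i>0$ and an equity $w_i=w_i(t)$, with $w_i(0)>0$.

**Shared information.** Costs and equities are public.

**Nakamoto Game with retained earnings.** Each block has three steps.

1. Player $i$ chooses a hash rate $M_i\ge0$, pays $x_i=c_iM_i\le w_i$, and keeps $y_i=w_i-x_i$.
2. Let $H=\sum_jM_j$. One winner is drawn, and it is Player $i$ with probability $p_i=M_i/H$. Nobody wins if $H=0$. Let $I_i$ be the indicator that $i$ wins.
3. The next equity is
$$w_i'=w_i(t+1)=(1-\delta)(y_i+I_i).\tag{1}$$

The stage payoff is $\log((y_i+I_i)/w_i)$. The Players are *growth-rate miners* if at every block they play a pure Nash equilibrium of the stage game. One always exists (Appendix A), and our results hold for any selection. We assume this behavior everywhere except in Section 4.3.

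We call $p_i$ the *share* of Player $i$, and call the Player *active* if $p_i>0$. We measure decentralization by the nonincreasing quantity
$$K(T)=\#\{i:\ \text{Player } i \text{ wins some block } t\ge T\}.$$
By (1), total equity never exceeds $\bar W=\max\{\sum_iw_i(0),1/\delta\}$. Similarly, the bound $w_i\le1/\delta$ persists once it holds.

### 2.2 Assumptions on Payouts and Financing

The stage game is that of [1] with the equity given. Take their equity $E_i$, reward $B$, riskfree rate $r$ and cost rate $c$. With $w_i=(1+r)E_i/B$ and $c_i=(c+r)/B$, their stage payoff equals ours plus a constant.

If owners withdraw a fraction $d$ of equity per block and the reward grows at rate $g$, then (1) holds with $1-\delta=(1+r)(1-d)/(1+g)$. Thus $\delta>0$ means that idle equity shrinks relative to the reward.

As in [1], hash rate can be adjusted freely between blocks, and a pool that shares risk counts as one Player.

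### 2.3 Equilibrium of the Stage Game

Let $\ell(y)=y\log(1+1/y)$, an increasing function. The logarithmic mean lies between the geometric and arithmetic means, so
$$\frac{y}{y+1/2}\le\ell(y)\le\sqrt{\frac y{y+1}}.\tag{2}$$
We drop the index $i$ when discussing one Player.

**Lemma 1.** *At least two Players are active. Every Player satisfies*
$$cH\ge\Phi(p,y):=\frac{(1-p)(y+1)\ell(y)}{y+1-p}\ge(1-p)\ell(y).\tag{3}$$
*An active Player satisfies*
$$cH=\Phi(p,y)=\ell(y)\Bigl(1-\frac{py}{y+1-p}\Bigr)\le\min\bigl\{1,\sqrt y,\sqrt{2(1-p)}\bigr\}.\tag{4}$$

*Proof.* If nobody is active, a Player gains by mining a little. A sole active Player gains by mining less. Hence two Players are active. Abstaining pays 0, so $y>0$.

The derivative of the expected payoff in the Player's own hash rate is
$$\frac{(1-p)\ell(y)}{yH}-\frac{c\,(y+1-p)}{y(y+1)}.$$
It is nonpositive, and it is zero for an active Player. This gives (3) and the equalities in (4). The first two bounds in (4) follow from (2). With $q=1-p$, (2) also gives $\Phi^2\le q^2(y^2+y)/(y+q)^2\le q^2+q/4$. ∎

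In particular $x\le\min\{p,\sqrt y\}$, and therefore $y\ge\min\{w^2,1\}/4$.

**Lemma 2.** *Let $\chi=\max_{i,j}c_i/c_j$. Suppose that $w_j\ge1/2$, as holds for the winner of the previous block. Then*

- *$1-p_j\le4c_jH$;*
- *$p_i\le4\chi\sqrt{w_i}$ for all $i$;*
- *$1-p_i\ge1/(128\chi^2)$ for all $i\ne j$.*

*Proof.* The first claim is trivial if $c_jH\ge1/4$. Otherwise $y_j\ge1/4$, so $\ell(y_j)\ge1/3$, and the claim follows from (3).

For an active $i\ne j$ we have $p_i\le1-p_j\le4\chi c_iH$. By (4), this is at most $4\chi\sqrt{w_i}$ and at most $4\chi\sqrt{2(1-p_i)}$. These bounds give the other two claims. The second claim is trivial for $i=j$. ∎

When costs are equal, we normalize $c_i=1$ and call $m=1-H$ the *margin*.

**Lemma 3.** *Suppose that costs are equal.*

*(a) If $w_i\ge w_j$, then $p_i\ge p_j$.*

*(b) $m\ge\min\{p_i,1/2\}$ for all $i$.*

*(c) $p_i\ge m-1/(2y_i)$ for all $i$.*

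*Proof.* With $z=\log(1+1/y)$,
$$\frac1{\Phi(p,y)}=\frac{e^z-1}{z}+\frac p{1-p}\cdot\frac{1-e^{-z}}z .$$
So $\Phi$ is strictly decreasing in $p$. For $p\le1/2$, the power series in $z$ has nonnegative coefficients and constant term $1/(1-p)$. In that range $\Phi$ is therefore increasing in $y$ and at most $1-p$. Part (b) now follows from (4).

If $w_i\ge w_j$ and $p_i<p_j$, then $p_i<1/2$ and $y_i>y_j$. This gives the contradiction
$$H\ge\Phi(p_i,y_i)\ge\Phi(p_i,y_j)>\Phi(p_j,y_j)=H.$$
Part (c) follows from (2) and (3). ∎

## 3 Long-Term Distribution of the Hash Rate

For $0\le s<1$ and $\theta>0$, define
$$v_s(\theta)=-s(1-s)-\frac1\theta\log\bigl(1-s+se^{-\theta}\bigr),\qquad \gamma(s)=\int_0^\infty\max\{v_s(\theta),0\}\,d\theta .$$
We show below that $\gamma(s)\sim s^3$ as $s\to0$. Numerically, $\gamma(1/2)\approx0.275$ and $\gamma(1/3)\approx0.062$.

**Theorem 1.** *For any costs and initial equities, almost surely one Player wins all but finitely many blocks. Its share tends to 1 and $H$ tends to 0, both geometrically fast.*

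In the remaining theorems, costs are equal and $Q=N+\sum_iw_i(0)+1/\delta$.

**Theorem 2.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds for all $\delta$, $N$, initial equities and integers $k\ge2$. Let*
$$T_k=\Bigl\lceil C_\varepsilon\,\delta^{-1}(\log Q)^2\exp\bigl((1+\varepsilon)\gamma(1/k)/\delta\bigr)\Bigr\rceil .$$
*Then $K(T_k)<k$ with probability at least $1-1/Q$. With the same probability, some Player has a share of at least $1/2$ in every block $t\ge T_3$.*

Taking $k=\lceil\delta^{-1/3}\rceil$ shows that fewer than $\delta^{-1/3}$ Players remain after $O(\delta^{-1}\log^2Q)$ blocks.

**Theorem 3 (Cube-root law).** *Let $\delta\to0$, and let the integer $T=T(\delta)$ satisfy*
$$\frac{\log(\delta T)}{\log\log(1/\delta)}\to\infty,\qquad \log T\le\delta^{-1/5}.$$
*Put $\nu=(\delta\log(\delta T))^{-1/3}$.*

*(a) If $Q\le\delta^{-O(1)}$, then $\Pr[K(T)\le(1+\xi)\nu]\to1$ for every $\xi>0$.*

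*(b) If $N=\Theta(\delta^{-1/3})$ and all initial equities lie in $[\delta^{-1/3},\delta^{-1}]$, then $K(T)/\nu\to1$ in probability.*

**Theorem 4.** *Fix $N=k\ge2$, let all initial equities lie in $[\delta^{-1/3},\delta^{-1}]$, and let $\tau=\min\{T:K(T)<k\}$. Then $\delta\log\tau\to\gamma(1/k)$ in probability as $\delta\to0$. For $k=3$, the same limit holds for the first block in which some share is at least $1/2$.*

Below, $C$ denotes an absolute constant, and $C_\varepsilon$ a constant that depends only on $\varepsilon$. Their values may change from line to line.

### 3.1 Monopoly

Suppose that Player $i$ loses block $t-1$. As long as it keeps losing, some other Player has equity at least $1/2$, and $w_i(t+u)\le\bar W(1-\delta)^u$. By Lemma 2, the conditional probability that $i$ never wins again is at least
$$\prod_{u\ge0}\Bigl(1-\min\Bigl\{1-\frac1{128\chi^2},\ 4\chi\sqrt{\bar W(1-\delta)^u}\Bigr\}\Bigr)>0 .$$
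This bound does not depend on the history. By Lévy's zero-one law, almost surely every Player that loses infinitely often wins only finitely often.

Some Player wins infinitely often, so it loses only finitely often. The equities of all the others then decay geometrically, and by Lemma 2 so do their shares. One of them is active in each block, so (4) shows that $H$ decays geometrically. This proves Theorem 1.

### 3.2 The Ruin Exponent

If $I$ is Bernoulli with mean $s$, then
$$\mathbb E\,e^{-\theta(I-s(1-s))}=e^{-\theta v_s(\theta)}.\tag{5}$$
For $s>0$, strict convexity of the cumulant generating function shows that $v_s$ is strictly decreasing. It starts at $v_s(0):=s^2$ and eventually becomes negative.

For $0\le v<s^2$, let $\vartheta_s(v)$ be the solution of $v_s(\theta)=v$. For $v\ge s^2$, put $\vartheta_s(v)=0$. Then $\vartheta_s$ is nonincreasing and $\int_0^\infty\vartheta_s=\gamma(s)$.

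The inequalities $\log(1-u)\le-u$ and $1-e^{-\theta}\ge\theta-\theta^2/2$ give $v_s(\theta)\ge s^2-s\theta/2$. Taylor expansion gives $v_s(su)/s^2\to1-u/2$ as $s\to0$, locally uniformly in $u$. Together with continuity in $s$, these facts give, for $s\in(0,1/2]$,
$$\vartheta_s(0)\le Cs,\qquad s^3\le\gamma(s)\le Cs^3,\qquad \gamma(s)\sim s^3\ \ (s\to0).\tag{6}$$
Finally, $v_p(\theta)$ is convex in $p$ and vanishes at $p=0$. Hence
$$v_p(\theta)\le\max\{v_s(\theta),0\}\qquad(0\le p\le s).\tag{7}$$

### 3.3 Exit of Players

Costs are equal from now until the end of Section 3. The next lemma gives one potential that decreases in expectation for every Player with a small share, whatever the others own. Its proof is in Appendix B.

**Lemma 4.** *Let $s,\varepsilon\in(0,1/2]$. There is a nonincreasing function $\Gamma:[0,\infty)\to[1,\infty)$ with*
$$\Gamma(0)\le C_\varepsilon e^{(1+3\varepsilon)\gamma(s)/\delta},\qquad\Gamma(1)\ge\Gamma(0)/C,$$
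*such that the following holds. If $G'(u)=\Gamma(u)/u$, then every Player with $p\le\min\{s,4\sqrt w\}$ satisfies $\mathbb E\,G(w')\le G(w)-\varepsilon\delta/2$.*

Let $\eta=Q^{-8}$, and note that $Q\ge4$. Call a Player *retired* from the first time $t\ge1$ at which its equity is at most $\eta$. By Lemma 2, the probability that some Player wins a block after retiring is at most
$$N\sum_{u\ge0}4\sqrt{\eta(1-\delta)^u}\le\frac{8N\sqrt\eta}\delta\le\frac1{2Q}.\tag{8}$$

Apply Lemma 4 with $s=1/k$ and $G(w)=\int_{\eta^3}^w\Gamma(u)\,du/u$. All equities are at most $Q$, so $G\le G^*:=25\,\Gamma(0)\log Q$ on them. Also $G(\eta)\ge\Gamma(0)(\log Q)/C$. A Player with $w>\eta$ has $w'\ge\eta^2/8\ge\eta^3$, so $G(w')\ge0$.

For $t\ge1$, let $S_t$ consist of the unretired Players other than the $k-1$ richest of them. It is empty if fewer than $k$ Players are unretired. Put
$$F_t=\sum_{i\in S_t}G(w_i(t)).$$
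Omitting the richest Players minimizes the sum, and retirement only removes nonnegative terms. Therefore $F_{t+1}\le\sum_{i\in S_t}G(w_i(t+1))$.

By Lemma 3(a), each $i\in S_t$ has $p_i\le1/k$, and by Lemma 2 it has $p_i\le4\sqrt{w_i}$. Lemma 4 gives
$$\mathbb E[F_{t+1}\mid\text{history}]\le F_t-\frac{\varepsilon\delta}2|S_t|\le\Bigl(1-\frac{\varepsilon\delta}{2G^*}\Bigr)F_t .$$
We have $F_1\le NG^*$, and $F_T\ge G(\eta)$ whenever $k$ Players are unretired. So the probability that $k$ Players are unretired at time $T$ is at most
$$CN\exp\bigl(-\varepsilon\delta(T-1)/(2G^*)\bigr).$$
After renaming $\varepsilon$, this is at most $1/(2Q)$ for $T=T_k$. With (8), we obtain $K(T_k)<k$ with probability at least $1-1/Q$.

Now take $k=3$, and consider a block $t\ge T_3$ on the same event. If no retired Player is active, only two Players are active, and one has a share of at least $1/2$. Otherwise $H\le\sqrt\eta$ by (4), and the previous winner has a share of at least $1-4\sqrt\eta$ by Lemma 2. This proves Theorem 2.

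For Theorem 3(a), note that $\nu\ge\delta^{-4/15}\to\infty$, and take $k=\lfloor(1+\xi)\nu\rfloor+1$. By (6),
$$\gamma(1/k)/\delta=(1+o(1))(1+\xi)^{-3}\log(\delta T).$$
Since $\log\log Q=o(\log(\delta T))$, Theorem 2 with $\varepsilon=\xi$ has $T_k\le T$ for small $\delta$. This proves Theorem 3(a).

### 3.4 Survival of Players

The next lemma is proved in Appendix C.

**Lemma 5.** *Let $\varepsilon\in(0,1/12]$ and $s\in(0,1/2]$. Put*
$$\lambda=s^3/\delta,\qquad\Lambda=\gamma(s)/\delta,\qquad\zeta=\lambda^{-1/2},\qquad a=1+\frac{1+\zeta}{2s}.$$
*Suppose that $\lambda$ exceeds a constant depending only on $\varepsilon$. Then there is a nondecreasing, $s$-Lipschitz function $\psi:(0,\infty)\to[0,1]$ with*
$$\psi=0\ \text{ on }(0,a],\qquad\psi(w)=1-e^{-\varepsilon s(w-a)}\ \text{ on }[a,\varepsilon\lambda/s],$$
*such that, for every Player with $w\le1/\delta$, the drift $d=\mathbb E\,\psi(w')-\psi(w)$ satisfies the following.*

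*(i) If $m\ge s$, then $d\ge-\kappa$, where $\kappa=\delta e^{-(1-C_1\varepsilon)\Lambda}$ and $C_1$ is an absolute constant.*

*(ii) If $\varepsilon s\le m<s$, then*
$$d\ge-C_\varepsilon\delta+\tfrac14\,pm\,\varepsilon s\,e^{-\varepsilon s(w-a)}\,\mathbf 1\{a\le w\le\varepsilon\lambda/s\}.$$

We will use one more observation. Suppose that $\delta T>\log(1/\delta)$ and that all equities are at most $1/\delta$. Then

$(*)$ a Player with $w(2T)\ge1$ has won a block in $[T,2T)$.

Indeed, otherwise its equity would be at most $\delta^{-1}(1-\delta)^T<1$.

Consider the setting of Theorem 4, and take $s=1/k$. Some share is at least $1/k$, so $m\ge s$ in every block by Lemma 3(b). Hence $1-\psi(w_i(t))-\kappa t$ is a supermartingale.

Fix a small $\varepsilon$ and let $T=\lceil e^{(1-2C_1\varepsilon)\Lambda}\rceil$. By optional stopping,
$$\Pr\Bigl[\min_{t\le2T}w_i(t)\le20\Bigr]\le\frac{1-\psi(w_i(0))+2\kappa T}{1-\psi(20)}\to0 .$$
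So, with probability tending to 1, all $k$ equities stay above 20 until time $2T$. Then $K(T)=k$ by $(*)$.

For $k=3$, Lemma 3(c) keeps every share above $1/4$ during this time, and hence every share stays below $1/2$. Theorem 2 supplies the matching upper bounds. Letting $\varepsilon\to0$ proves Theorem 4.

### 3.5 Absence of Cascades

It remains to prove the lower bound in Theorem 3(b). The difficulty is that the margin can be too small to protect any given Player. We show that whenever this happens and few Players are rich, the Players of intermediate equity gain enough to compensate.

Fix a small $\xi>0$. Put $n=(1-\xi)\nu$ and $s=1/n$, so that
$$\Lambda\ge\lambda=(1-\xi)^{-3}\log(\delta T)\to\infty .$$
Fix $\varepsilon\le\min\{\xi,1/12\}$ so small that $(1-C_1\varepsilon)\Lambda\ge(1+\xi)\log(\delta T)$. The hypotheses give $n\ge(1-\xi)\delta^{-4/15}$ and $\lambda=O(\delta^{-1/5})$, and hence
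$$Ns=\Theta(\lambda^{1/3})=o(n),\qquad N\kappa T=o(n),\qquad\log T=o(n).\tag{9}$$
All statements below are for sufficiently small $\delta$.

Define
$$g_i=1-\psi(w_i)/2\in[1/2,1],\qquad Z=\prod_ig_i,\qquad R=-\log_2Z=\sum_i\rho(w_i),$$
where $\rho=-\log_2(1-\psi/2)\in[\psi/2,1]$. The quantity $R$ is a smoothed count of the Players with substantial equity.

Winning multiplies the next value of $g_i$, relative to losing, by some factor $1-b_i\le1$. There is exactly one winner, and $1-\sum p_ib_i\le\prod(1-p_ib_i)$. Therefore, conditionally on the history,
$$\mathbb E\,Z'\le\prod_i\mathbb E\,g_i'\le Z\exp\Bigl(-\sum_i\frac{d_i}{2g_i}\Bigr).\tag{10}$$

**Claim.** *If $R\le(1-\varepsilon)n$, then $\mathbb E\,Z'\le e^{N\kappa}Z$.*

If $m\ge s$, this follows from (10) and Lemma 5(i). Suppose that $m<s$. By Lemma 3(b), every share is at most $m$. By (2) and (4), an active Player has $m\ge1-\ell(w)\ge1/(2(w+1))$.

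First, $m\ge\varepsilon s$. Otherwise at least $n/\varepsilon$ Players are active, each with $w\ge n/(2\varepsilon)-1$. Each has $\psi(w)\ge1-e^{-1/2+\varepsilon}\ge1/3$. Then $R\ge n/(6\varepsilon)>n$, a contradiction.

Next, choose a constant $D=D(\varepsilon)$ with $\rho(Dn)\ge1-\varepsilon/2$. At most $(1-\varepsilon/2)n$ Players have $w\ge Dn$, and their total share is at most $1-\varepsilon/2$.

An active Player with $w<a$ has $y\ge n/2-2$. So (4) gives
$$s>m\ge\frac1{2(a+1)}+\frac p2,\qquad\text{and hence}\qquad p\le2s(\zeta+4s).$$
By (9), the total share of these Players is at most $2Ns(\zeta+4s)=o(1)$.

Consequently, the Players with $a\le w\le Dn$ have a total share of at least $\varepsilon/4$. Since $Dn\le\varepsilon\lambda/s$ and $1/(2g_i)\in[1/2,1]$, Lemma 5(ii) gives
$$\sum_i\frac{d_i}{2g_i}\ge\frac{\varepsilon^3e^{-\varepsilon D}}{32}\,s^2-C_\varepsilon\delta N .$$
This is positive, because $\delta N=O(s^2\lambda^{-2/3})$. The Claim follows from (10).

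Now suppose that $R>(1-\varepsilon)n$. An equity falls by at most 2 in one block, and $\rho$ is $2s$-Lipschitz. So $R'\ge R-4Ns\ge(1-2\varepsilon)n$. Combining this with the Claim,
$$\mathbb E\,Z_{t+1}\le e^{N\kappa}\,\mathbb E\,Z_t+2^{-(1-2\varepsilon)n}.$$
Every initial equity is at least $\delta^{-1/3}\ge Dn$, so $R_0\ge N/2\ge n$. Iterating and using (9),
$$\mathbb E\,Z_{2T}\le(2T+1)\,e^{2N\kappa T}\,2^{-(1-2\varepsilon)n}=2^{-(1-2\varepsilon-o(1))n}.$$

By Markov's inequality, $R_{2T}\ge(1-3\varepsilon)n$ with probability tending to 1. At least that many Players then have equity above $a\ge1$. By $(*)$, $K(T)\ge(1-3\xi)(1-\xi)\nu$. Together with part (a), this proves Theorem 3(b).

## 4 Implications in Practice

### 4.1 Example

Take one block per 10 minutes and a net payout of 10% per year. Then $\delta\approx1.9\times10^{-6}$.

One might expect a miner to be viable if it wins about once in $1/\delta$ blocks, which would allow half a million miners. The theorems give the scale $\delta^{-1/3}\approx81$ instead, even with equal costs and no economies of scale. This is an order of magnitude only, since we have not evaluated the constants in Theorem 2 or the error terms in Theorem 3.

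The final monopoly is remote. In the asymptotics of Theorem 4, three well-funded miners keep every share below one half for about $e^{0.06/\delta}$ blocks. The practical message is the fast contraction to the cube-root scale, followed by a very slow decline.

### 4.2 Faster Blocks Help Slowly

Splitting the same annual reward into $J$ times as many blocks divides $\delta$ by $J$, to first order. It leaves $\delta T$ unchanged for a given calendar horizon. The number $\nu$ therefore grows only by the factor $J^{1/3}$.

| Block interval | $\delta^{-1/3}$ at 10% net payout per year |
|---|---|
| 10 minutes | about 81 |
| 12 seconds | about 300 |
| 0.1 seconds | about 1,500 |

In this model, ten times as many independent miners require a thousand times as many reward events.

### 4.3 Miners with Other Strategies

Growth-rate miners optimize one block at a time. The next two propositions allow any costs and any strategies, including forward-looking and collusive ones. Players may also pay out more than $\delta$, but they receive no transfers.

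The first says that the hash rate outside the largest miner cannot stay bounded away from zero.

**Proposition 1.** *Almost surely, $\liminf_{t\to\infty}\,(H-\max_iM_i)=0$.*

*Proof.* Fix $h>0$ and $t_0$, and consider the condition $H-\max_jM_j\ge h$. While it holds, $1-p_i\ge e^{-M_i/h}$. While Player $i$ keeps losing, the sum of its hash rates is at most $\bar W/c_i$.

Start at any time $t\ge t_0$ and stop when the condition first fails. The process $\mathbf 1\{i\text{ has not won since }t\}\exp(\sum M_i/h)$ is then a submartingale bounded by $e^{\bar W/(c_ih)}$. So, with conditional probability at least $e^{-\bar W/(c_ih)}$, Player $i$ does not win again before the condition fails.

By Lévy's zero-one law, almost surely either the condition fails after $t_0$, or every Player wins finitely often. The latter is impossible if the condition always holds, since then every block has a winner. Take a countable union over $h$ and $t_0$. ∎

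The second shows that the exponent $1/3$ appears whenever margins are competitive.

**Proposition 2.** *Let $0\le\mu\le1/2$. Suppose that $p_i\le1/2$ and $c_iH\ge1-\mu$ for all $i$ in every block before $T$. Then every set $S$ of Players satisfies*
$$\mathbb E\sum_{i\in S}\log\frac{w_i(T)}{w_i(0)}\le\bigl(4\mu^2-\delta|S|\bigr)T .$$

*Proof.* Consider a Player with $p>0$, and let $q=(1-\mu)p\le x$. The variable $(w-q+I)/w$ would have mean 1 if $I$ were Bernoulli with mean $q$. Jensen's inequality gives Kelly's bound [2],
$$\mathbb E\log\frac{y+I}w\le\mathrm{KL}(p\,\|\,q)\le\frac{(p-q)^2}{q(1-q)}\le4\mu^2p .$$
Add $\log(1-\delta)\le-\delta$, and sum over Players and blocks. ∎

If $\mu\le A/|S|$, the right side is negative as soon as $|S|>(4A^2/\delta)^{1/3}$.

## 5 Conclusions

When growth-rate miners must live with their own gains and losses, equal costs do not prevent a majority miner. They allow a long period of coexistence, during which the sustainable number of miners scales as the cube root of the number of blocks per payout horizon.

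We proved the sharp law for equal costs and stage-by-stage optimization, and its lower bound for markets that start at the cube-root scale. Sharp laws for unequal costs, for entry, and for forward-looking equilibria remain open.

## Appendix A: Existence of a Stage Equilibrium

Existence for contests among risk-averse players is known [11]. We include a proof because the logarithm is singular at zero.

Add a fixed outside hash rate $h>0$. The exponentiated payoff $(y+1)^py^{1-p}$ is then continuous on $\prod_i[0,w_i/c_i]$. It is at least $z>0$ exactly when $y>\max\{z-1,0\}$ and
$$\frac{M_i}{h+\sum_{j\ne i}M_j}\ge\frac{\max\{\log(z/y),0\}}{\log((y+1)/z)}.$$
The right side is a product of two nonnegative, nonincreasing, convex functions of $y$, so it is convex. The payoff is therefore quasiconcave in $M_i$. A game with compact interval strategy sets and continuous payoffs, each quasiconcave in the player's own strategy, has a pure equilibrium (Debreu, Glicksberg and Fan). That equilibrium satisfies (3) and (4), with $H$ including $h$.

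Let $h\to0$ along a subsequence on which the equilibria converge. If $H\to0$, then a Player with $p\le1/2$ has $y\to w$ and violates (3). So $H$ has a positive limit, and by (4) no share tends to 1. Every Player thus faces a positive rival hash rate in the limit. The payoffs are continuous there, so the limit is an equilibrium.

## Appendix B: Proof of Lemma 4

Write $e_\theta(t)=(1-e^{-\theta t})/\theta$, with $e_0(t)=t$. This function is increasing in $t$ and satisfies $e_\theta(t)\le t$.

Let $w_1=2\sqrt{s/(\varepsilon\delta)}+4/\varepsilon$. With an absolute constant $C_0$ chosen below, define the nonincreasing function
$$\theta(u)=C_0\mathbf 1\{u\le2\}+C_0s\,\mathbf 1\{u\le w_1+1\}+\vartheta_s\bigl((1-\varepsilon)\delta\max\{u-1,0\}\bigr),$$
and let $\Gamma(w)=\exp\int_w^\infty\theta(u)\,du$.

Since $\theta(u)\le C$, we have $\Gamma(1)\ge\Gamma(0)/C$. By (6),
$$C_0sw_1\le2C_0\sqrt{\frac{\gamma(s)}{\varepsilon\delta}}+C_\varepsilon\le\frac{\varepsilon\gamma(s)}\delta+C_\varepsilon .$$
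The last term of $\theta(u)$ integrates to $\vartheta_s(0)+\gamma(s)/((1-\varepsilon)\delta)$. This gives the bound on $\Gamma(0)$.

Fix a Player, and write $\theta=\theta(w+1)$. Then
$$\Gamma(u)\le\Gamma(w)e^{-\theta(u-w)}\ \ (w\le u\le w+1),\qquad\Gamma(u)\ge\Gamma(w)e^{-\theta(u-w)}\ \ (u\le w).\tag{11}$$

**Case 1: $w\le w_1$.** Since $\Gamma\ge1$, we have $G((1-\delta)u)\le G(u)-\delta$. It suffices to prove $\mathbb E\,G(y+I)\le G(w)$, and we may assume $p>0$. By (11), $\mathbb E\,G(y+I)-G(w)\le\Gamma(w)J(\theta)$, where
$$J(\theta)=p\int_0^{1-x}\frac{e^{-\theta t}}{w+t}\,dt-(1-p)\log\frac wy .$$
The function $J$ is decreasing. We prove two estimates for it.

*(a) There is an absolute constant $\theta_0\ge2$ with $J(\theta_0)\le0$.*

The weight $e^{-\theta t}$ is at most 1 and has total mass $1/\theta$. So the integral is at most $\int_0^{1/\theta}dt/(w+t)$. By (3), $\log(w/y)\ge x/w\ge p(1-p)\ell(y)/w$. It is therefore enough to show that
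$$\log\Bigl(1+\frac1{\theta w}\Bigr)\le(1-p)^2\,\frac{\ell(y)}w .\tag{12}$$

From $x\le p\,\ell(w)$ we get
$$\frac{\ell(y)}w\ge\bigl(1-p\log(1+1/w)\bigr)\log(1+1/w).$$
Since $p\le4\sqrt w$, the right side of (12) is at least $\log(1/w)-o(1)$ as $w\to0$. The left side equals $\log(1/w)+\log(w+1/\theta)$. So (12) holds for all $\theta\ge2$ when $w$ is below an absolute constant $w_0\le1$.

For $w\ge w_0$, the right side of (12) is at least $\ell(w_0^2/4)/(4w)$, and the left side is at most $1/(\theta w)$. A large $\theta_0$ therefore works for all $w$.

*(b) If $w\ge1$ and $p\le1/96$, then $J(96p)\le0$.*

Let $z=\log(1+1/y)$. Since $y\ge w/2$, we have $z\le2/w\le2$. By (3), $x/y\ge p(1-p)z$, and so
$$J(0)=pz-\log(1+x/y)\le p^2z(1+z/2)\le4p^2/w .$$
For $\theta\le1$,
$$J(0)-J(\theta)\ge p\int_0^{1/2}\frac{\theta t/2}{3w/2}\,dt=\frac{p\theta}{24w}.$$
This proves (b).

Take $C_0=96\theta_0$. If $w\le1$ or $p>1/96$, then $\theta\ge\theta_0$ and (a) applies. Otherwise $\theta\ge96p$ and (b) applies.

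**Case 2: $w>w_1$.** Here $\theta=\vartheta_s((1-\varepsilon)\delta w)$, so (7) gives $v_p(\theta)\le(1-\varepsilon)\delta w$. By (11),
$$G(w')-G(w)\le\frac{\Gamma(w)}w\,e_\theta(w'-w).$$
By (2) and (3), $x\ge p(1-p)-s/w$. Also $y\ge w-s$. The choice of $w_1$ ensures $s/w+\delta s\le\varepsilon\delta w/2$, and hence
$$w'-w\le I-x-\delta y\le I-p(1-p)-(1-\varepsilon/2)\delta w .$$
By (5),
$$\mathbb E\,e_\theta(w'-w)\le e_\theta\bigl(v_p(\theta)-(1-\varepsilon/2)\delta w\bigr)\le-\varepsilon\delta w/2 .$$
Since $\Gamma(w)\ge1$, the lemma follows. ∎

## Appendix C: Proof of Lemma 5

Let $w_*=s^2/\delta=\lambda/s$. For large $\lambda$ we have $a\le\varepsilon w_*$. Define
$$\theta(u)=\begin{cases}\varepsilon s,&u\le\varepsilon w_*+1,\\ \max\{\varepsilon s,\ \vartheta_s(\delta u+\varepsilon s^2)\},&u>\varepsilon w_*+1,\end{cases}$$
and put
$$f(w)=\varepsilon s\exp\Bigl(-\int_a^w\theta(u)\,du\Bigr),\qquad\psi(w)=\max\Bigl\{\int_a^wf(u)\,du,\ 0\Bigr\}.$$
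Since $\theta(u)\ge\varepsilon s$, the function $\psi$ has the stated form and bounds. Moreover, $(w+1)f(w)\le C$ for $w\ge a$.

If $w<a$, then $d\ge0$ and there is nothing to prove. Let $a\le w\le1/\delta$. Then $w'\in[w-2,w+1]$ and $w'-w\ge I-x-\delta(w+1)$, where $x=p(1-m)$.

Let $\bar\theta\le Cs$ be an upper bound for $\theta(u)$ on $[w-2,w+1]$. Then $\psi(w')-\psi(w)\ge f(w)\,e_{\bar\theta}(w'-w)$. Taking expectations,
$$d\ge f(w)\,e_{\bar\theta}(A),\qquad A=V_m(p)-\delta(w+1),\tag{13}$$
where
$$V_m(p)=-p(1-m)-\frac1{\bar\theta}\log\bigl(1-p+pe^{-\bar\theta}\bigr)\ge p\,(m-\bar\theta/2).$$
Both $\bar\theta$ and $-A$ are bounded above by absolute constants. Hence $e_{\bar\theta}(A)\ge C\min\{A,0\}$.

**Case 1: $a\le w\le\varepsilon w_*$.** Take $\bar\theta=\varepsilon s$. For $m\ge\varepsilon s$ we have $A\ge pm/2-\delta(w+1)$. The derivative of $e_{\bar\theta}$ lies in $[1/2,2]$ on $[-2,2]$. So (13) gives
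$$d\ge f(w)\bigl(pm/4-2\delta(w+1)\bigr),$$
which proves (ii).

For (i), put $z=2s(w-1)\in[1+\zeta,\,2\varepsilon\lambda]$. Lemma 3(c) gives $p\ge s(1-1/z)$, and we have $\delta(w+1)\le3s^2z/(2\lambda)$. Hence
$$A\ge\frac{s^2}2\Bigl(1-\frac1z-\frac{3z}\lambda\Bigr).$$
The right side is concave in $z$, and for large $\lambda$ it is nonnegative at both ends of the interval. So $d\ge0$.

**Case 2: $w>\varepsilon w_*$.** Take $\bar\theta=\max\{\varepsilon s,\ \vartheta_s(\delta(w-2)+\varepsilon s^2)\}$.

For (ii), Lemma 3(b) gives $p<s$. Since $\delta w\ge\varepsilon s^2$, we get $A\ge-Cs^2-2\delta w\ge-C_\varepsilon\delta w$. Then $d\ge-C_\varepsilon\delta$ by (13).

For (i), the bound $v_s(\theta)\ge s^2-s\theta/2$ and the definition of $\vartheta_s$ give
$$v_s(\bar\theta)\ge\min\{(1-\varepsilon)s^2,\ \delta(w-2)+\varepsilon s^2\}\ge0 .$$
We have $V_m\ge V_s$. The function $V_s$ is convex, with $V_s(0)=0$ and $V_s(s)=v_s(\bar\theta)$. Its derivative satisfies
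$$V_s'(s)\le\frac1{1-s}-(1-s)\le3s .$$
If $p\ge s$, convexity gives $V_s(p)\ge v_s(\bar\theta)$. If $p<s$, Lemma 3(c) gives $s-p\le1/w$, so $V_s(p)\ge v_s(\bar\theta)-3s/w$.

For large $\lambda$ we have $3s/w+3\delta\le\varepsilon s^2$. Therefore
$$A\ge\min\{(1-2\varepsilon)s^2-\delta w,\ 0\}.$$
Put $w_2=(1-2\varepsilon)w_*$. If $w\le w_2$, then $d\ge0$.

If $w>w_2$, then $d\ge-C\delta wf(w)$. By (6),
$$\int_a^{w_2}\theta(u)\,du\ge\frac1\delta\int_{2\varepsilon s^2+\delta}^{(1-\varepsilon)s^2}\vartheta_s(v)\,dv\ge\frac{\gamma(s)-4\varepsilon s^2\,\vartheta_s(0)}\delta\ge(1-C\varepsilon)\Lambda .$$
It follows that
$$wf(w)\le\varepsilon sw\,e^{-\varepsilon s(w-w_2)}\,e^{-(1-C\varepsilon)\Lambda}\le(\lambda+1)\,e^{-(1-C\varepsilon)\Lambda}.$$
For large $\lambda$ we have $C(\lambda+1)\le e^{\varepsilon\Lambda}$. Hence $d\ge-\delta e^{-(1-C_1\varepsilon)\Lambda}$ for an absolute constant $C_1$. ∎
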